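# THE PRICE OF REPORTING GROUPS IN PANEL DATA ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneity pursuit replaces the individual slopes of a panel regression by a few shared values. This greatly reduces the error when the true values are well separated. We determine what can be guaranteed without separation, in a Gaussian panel model with interactive effects, known common error variances and at most $K$ distinct slopes. Worst-case squared error is measured relative to efficient unit-by-unit estimation, as both panel dimensions grow with $K$ fixed. Every estimator that reports at most $K$ values has relative error at least $1.27-2.4/K$, which exceeds one for $K\ge9$. For large $K$, the number of reported values needed to bring the error below one is $(\pi/4+o(1))K^2/\log K$. For estimators that partition the unit-by-unit estimates and refit by averaging, it is $\exp\{\Theta(K^2)\}$. The lower bounds in the first two results hold for every panel shape. The other statements need an efficient initial estimator, which we construct when the factors are observed or when the number of periods is of smaller order than the number of individuals.

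*Key words and phrases.* Empirical Bayes, homogeneity, interactive effects, minimax lower bound, panel data, quantisation.

## 1. Introduction

Slopes in a panel regression often differ between individuals, and a popular way to describe the differences is to sort the slopes into groups. Ke, Li and Zhang (2016), KLZ below, do so for a response $y_{it}$ and a $p$-dimensional covariate $X_{it}$ driven by the same $q$ latent factors:

$$
\begin{cases}y_{it}=\alpha_i+X_{it}^{\mathrm T}\beta_i+f_t^{\mathrm T}\lambda_i+\varepsilon_{it},\\ X_{it}=\mu_i+\Gamma_if_t+u_{it},\end{cases}\qquad i\le n,\ t\le T. \tag{1.1}
$$

Their homogeneity condition is that the $np$ slopes $\beta_{ij}$ take a fixed number $K$ of values. They estimate the slopes separately, partition the sorted estimates by binary segmentation, and refit one value per block. Their Theorem 2 asserts that the partition is recovered and the error falls from order $T^{-1/2}$ to $(nT)^{-1/2}$. It uses their Condition 3(ii), which bounds the gaps between the true values away from zero.

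Without that condition the partition cannot always be recovered. One may still hope that grouping improves the estimates, or at least does no harm, since the grouped model remains correct. We ask whether any procedure can guarantee this.

Take all errors to be standard normal and use the loss

$$
\mathcal L(\hat\beta)=\frac{T}{np}\sum_{i,j}(\hat\beta_{ij}-\beta_{ij})^2 .
$$

An efficient unit-by-unit estimator has $\mathcal L\to1$. Let $n,T\to\infty$ with at most $K$ true values, and allow the estimator to report at most $M$ values. We obtain a lower bound $\rho(K,M)$ on its worst-case loss, attained whenever an efficient initial estimator is available. Our findings are as follows.

1. We have $1.27-2.4/K\le\rho(K,K)\le1.41$. With nine or more groups, every procedure that reports the true number of groups has a larger worst-case loss than no grouping.
2. As $K\to\infty$, $\rho(K,M)$ crosses one at $M=(\pi/4+o(1))K^2/\log K$. For $K\ll M\ll K^2/\log K$, the excess over one is asymptotic to $\pi^2K^2/\{6M^2\log(M/K)\}$.
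3. Estimators that partition efficient initial estimates and refit by averaging need $\exp\{\Theta(K^2)\}$ blocks to break even. With any number of blocks, the best gain they can guarantee is $\exp\{-\Theta(K^2)\}$.

Recovery and oracle results for separated groups are given by Ke, Fan and Wu (2015), Bonhomme and Manresa (2015), Su, Shi and Phillips (2016), Su and Ju (2018) and Wang and Su (2021), among others. Leeb and Pötscher (2008) show that consistent variable selection inflates maximal risk. Our bounds have a different source, since they hold even if the group values and proportions are known. Arora and Wagle (2026) note that no large uniform gain is possible when no structure is assumed.

The closest statistical work we know is the preprint arXiv:2612.49268. It reports designs with absent or weakly separated groups in which the risk of $k$-means exceeds the ungrouped risk by over a quarter, and it proposes an estimator that avoids such losses. We show that, for large $K$, a loss of this size is unavoidable for all estimators reporting $K$ values. We know of no earlier minimax bounds in terms of the number of reported groups.

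Our proofs draw on the quantisation of noisy sources [Wolf and Ziv (1970)], the cube-root law of Panter and Dite (1951), and the slowly varying priors of Bickel (1981). They also use the fact that a Gaussian mixture with few components cannot be very flat. This phenomenon appears in Zhang (1994), Abbott and Machta (2019), Ma, Wu and Yang (2024) and Wang, Barletta and Dytso (2025). Barletta and Dytso (2026) bound the Fisher information of a $K$-component mixture below by a multiple of $K^{-2}\log K$. In our setting, that quantity is the gain available when the reported values are unrestricted. The task here is to weigh the gain against the cost of rounding, uniformly over all configurations.

Section 2 describes an estimator attaining $\rho(K,M)$. Section 3 states the results, and Section 4 discusses their scope. Conditions and proofs are collected in Section 5.

## 2. Estimation procedure

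The procedure shrinks the initial estimates before grouping them and does not refit afterwards. Write $m=np$. Let $\phi$ be the standard normal density, $W_2$ the quadratic Wasserstein distance, and $\mathcal G_K$ the set of distributions on $\mathbb R$ with at most $K$ support points.

*Step 1: Initial estimation.* Let $\mathbf Y_i$ be the $T\times(p+1)$ matrix with rows $(y_{it},X_{it}^{\mathrm T})$, after centring its columns. Let $P$ project onto the $q$ leading left singular vectors of $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_n)$, or onto the centred factors if these are observed. Let $S$ be the Frobenius projection of $\mathbf Y_i^{\mathrm T}(I-P)\mathbf Y_i/T$ onto the convex set of symmetric matrices satisfying $\|S\|\le2(p+2)$ and $S_{xx}\succeq I/2$. Put $\tilde\beta_i=S_{xx}^{-1}S_{xy}$.

We call an initial estimator *efficient* if, uniformly over the parameter space,

$$
\frac Tm\sum_{i=1}^n\Big\|\tilde\beta_i-\beta_i-\frac1T\sum_{t=1}^Tu_{it}\varepsilon_{it}\Big\|^2\xrightarrow{P}0. \tag{2.1}
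$$

Lemma 1 verifies (2.1) if $T=o(n)$, whatever the strength of the factors, and also if the factors are observed. Any other efficient estimator may be used instead.

*Step 2: Shrinkage.* Let $b_1,\dots,b_m$ be the entries of $\sqrt T\tilde\beta$. Choose $\hat G\in\mathcal G_K$ to minimise, within $1/m$, the $W_2$ distance between $\hat g=\hat G*\phi$ and the empirical law of the $b_l$. For a small $\eta>0$, set

$$
\hat\delta(x)=x+\frac{\hat g'(x)}{\hat g(x)+\eta}.
$$

This is a regularised empirical Bayes rule in the spirit of Jiang and Zhang (2009).

*Step 3: Grouping.* Find a set of at most $M$ points minimising the sum of squared distances from the numbers $\hat\delta(b_l)$ to the set. Round each $\hat\delta(b_l)$ to its nearest point and divide by $\sqrt T$.

For comparison, we call $\hat\beta$ a *refitted estimator* if it minimises $(\beta-\tilde\beta)^{\mathrm T}W(\beta-\tilde\beta)$ over vectors that are constant on the blocks of a partition. Here $\tilde\beta$ is efficient, the partition may depend on the data in any way, and $W$ is a positive definite random matrix with $\|W-I\|\to0$ uniformly in probability. The choice $W=I$ gives block averages. If the factors are observed and $\log n=o(T)$, least squares under the selected partition is also of this form. In that case $W$ is block diagonal, formed from the residual covariate Gram matrices divided by $T$.

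## 3. Asymptotic results

For $G\in\mathcal G_K$, consider the scalar model $\xi=\vartheta+Z$, where $\vartheta\sim G$ and $Z\sim N(0,1)$ are independent. Put $g=G*\phi$ and $\delta_G(x)=E(\vartheta\mid\xi=x)$, and define

$$
I(G)=\int\frac{g'^2}{g},\qquad D_M(G)=\inf_{|\mathcal C|\le M}E\,\mathrm{dist}\{\delta_G(\xi),\mathcal C\}^2,
$$

$$
\rho(K,M)=\sup_{G\in\mathcal G_K}\{1-I(G)+D_M(G)\}.
$$

Thus $I(G)$ is the gain from shrinkage and $D_M(G)$ is the cost of rounding.

Conditions 1 and 2 in Section 5.1 specify the Gaussian model and the parameter space $\Theta_K$, which imposes no separation. Condition 3 says that the initial estimator is efficient.

**THEOREM 1 (Minimax loss).** *Assume Conditions 1–2 and fix $M\ge K$.*

(i) *For $r<\rho(K,M)$, every sequence of estimators reporting at most $M$ values satisfies $\sup_{\Theta_K}P\{\mathcal L(\hat\beta)>r\}\to1$. This remains true if every group must contain at least $cm$ slopes, for some $c=c(K,M,r)>0$.*

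(ii) *Under Condition 3, the estimator of Section 2, with $\eta\to0$ sufficiently slowly, satisfies $\sup_{\Theta_K}P\{\mathcal L(\hat\beta)>r\}\to0$ for every $r>\rho(K,M)$.*

Part (i) allows any relation between $n$ and $T$, including the long panels of KLZ. The next two theorems evaluate $\rho$.

**THEOREM 2 (Reporting the true number of groups).** *For every $K\ge2$,*

$$
1.27-2.4/K\le\rho(K,K)\le1.41 .
$$

*In particular, $\rho(K,K)>1$ for $K\ge9$.*

The example behind the lower bound has exactly $K$ groups of asymptotically equal size, two standard errors apart.

**THEOREM 3 (Reporting more groups than exist).** *Let $K\to\infty$.*

(i) *If $M/K\to\infty$ and $M=o(K^2/\log K)$, then*

$$
\rho(K,M)=1+\Big(\frac{\pi^2}6+o(1)\Big)\frac{K^2}{M^2\log(M/K)}.
$$

(ii) *For each positive $\kappa\ne\pi/4$ there is $c>0$ such that, for all large $K$,*

$$
\begin{aligned}
\rho(K,M)&\ge1+cK^{-2}\log K&&\text{if }\kappa<\pi/4\text{ and }K\le M\le\kappa K^2/\log K,\\
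\rho(K,M)&\le1-cK^{-2}\log K&&\text{if }\kappa>\pi/4\text{ and }M\ge\kappa K^2/\log K.
\end{aligned}
$$

Refitting undoes the shrinkage, and this moves the break-even point much further.

**THEOREM 4 (Refitted estimators).** *Assume Conditions 1–3 and $K\ge2$. There is an absolute constant $C$ with the following properties.*

(i) *Every refitted estimator satisfies*

$$
\sup_{\Theta_K}P\Big\{\mathcal L(\hat\beta)\ge1+\frac T{7m}\|\hat\beta-\tilde\beta\|^2-CK^2e^{-3K^2/32}\Big\}\to1 .
$$

*If it has at most $M$ blocks, with $M$ fixed, the middle term may be replaced by $1/(14M^2)$.*

(ii) *Some refitted estimator with at most $e^{CK^2}$ blocks satisfies*

$$
\sup_{\Theta_K}P\{\mathcal L(\hat\beta)>1-e^{-CK^2}\}\to0 .
$$

By part (i), breaking even requires at least a constant multiple of $K^{-1}e^{3K^2/64}$ blocks.

## 4. Discussion

The unfavourable configurations have gaps of order $T^{-1/2}$, so they do not contradict results for separated groups. They show that, for $K\ge9$, no change of segmentation algorithm or tuning rule can both report the true number of groups and guarantee an improvement once separation is dropped. Lower bounds proved with known equal variances also apply to any larger model.

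Several questions are left open. We have not determined whether $\rho(K,K)$ converges, or the smallest $K$ for which it exceeds one. With latent factors, we verify (2.1) only for $T=o(n)$. Theorem 1(i) covers the likelihood estimator of KLZ whenever it reports at most $M$ values, but we do not claim that its latent-factor version is a refitted estimator in our sense.

## 5. Technical conditions and proofs

### 5.1. Technical conditions

**CONDITION 1.** In (1.1), all entries of $f_t$, $u_{it}$ and $\varepsilon_{it}$ are independent standard normal variables. The integers $p,q,K$ are fixed and known, and $n,T\to\infty$.

**CONDITION 2.** In $\Theta_K$, the slopes range over all arrays in $[-1,1]^{np}$ with at most $K$ distinct entries. Put $\alpha_i^*=\alpha_i+\mu_i^{\mathrm T}\beta_i$ and $\lambda_i^*=\lambda_i+\Gamma_i^{\mathrm T}\beta_i$. Independently of the slopes, $(\alpha_i^*,\lambda_i^*,\mu_i,\Gamma_i)_{i\le n}$ ranges over an arbitrary nonempty set on which $\|\lambda_i^*\|$ and $\|\Gamma_i\|$ are bounded by a fixed constant.

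**CONDITION 3.** The initial estimator satisfies (2.1) uniformly on $\Theta_K$.

Condition 1 is the Gaussian model underlying the likelihood of KLZ, with common known variances scaled to one. Condition 2 allows the loadings to be known or unknown, and strong, weak or zero.

### 5.2. Proofs of the theorems

Write $\langle v,w\rangle_m=m^{-1}\sum_l v_lw_l$, with norm $\|\cdot\|_m$. Put $\theta=\sqrt T\beta$, $b=\sqrt T\tilde\beta$ and $\hat\theta=\sqrt T\hat\beta$, so that $\mathcal L=\|\hat\theta-\theta\|_m^2$.

Let $U_i$ have rows $u_{it}^{\mathrm T}$, and set $\zeta_i=U_i^{\mathrm T}\varepsilon_i/\|\varepsilon_i\|$. The entries of $\zeta$ are independent standard normal, and $E\|\zeta_i-T^{-1/2}U_i^{\mathrm T}\varepsilon_i\|^2\le2p/T$. Hence Condition 3 means that $\|b-\theta-\zeta\|_m\to0$ uniformly in probability.

In the scalar model we write $\delta=\delta_G$, $I=I(G)$ and $s=g'/g$, and use the standard relations

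$$
\delta(x)=x+s(x),\quad\delta'(x)=\mathrm{var}(\vartheta\mid\xi=x),\quad E\{\delta(\xi)-\vartheta\}^2=1-I,\quad\|g'\|_1\le\sqrt I .
$$

The error $e=\delta(\xi)-\vartheta=Z-E(Z\mid\xi)$ satisfies $E(e\mid\xi)=0$ and $\|e\|_k\le2\|Z\|_k$ for $k\ge1$. Consequently, $1-I+D_M$ is the least risk of a rule taking at most $M$ values.

The root of the optimal $M$-point rounding error of a distribution is its $W_2$ distance from $\mathcal G_M$. It is therefore 1-Lipschitz in $W_2$. Scalar functions act on vectors entrywise.

**PROOF OF THEOREM 1.** (i) Choose $G$ with $1-I+D_M>r$, and draw the entries of $\theta$ independently from $G$. The empirical law of $\delta(\theta+\zeta)$ converges in $W_2$ to the law of $\delta(\xi)$. Any $\hat\theta$ with at most $M$ values thus satisfies

$$
\|\hat\theta-\delta(\theta+\zeta)\|_m\ge\sqrt{D_M}-o_P(1).
$$

By Lemma 2, $\mathcal L>r$ with probability tending to one. Also, with probability tending to one, every atom occurs at least $cm$ times, where $c$ is half the least weight of $G$. A supremum is at least a prior average, which proves (i).

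(ii) Fix $\eta$ and take any sequence of parameters. Let $G$, $(\vartheta,B,\xi)$ and $E_*$ be as in Lemma 3, and write $\|\cdot\|_*$ for the associated $L^2$ norm.

The function $\hat\delta$ is the posterior mean for the prior measure $\hat G+\eta\,\mathrm{Leb}$, so it is strictly increasing. Its Lipschitz constant is bounded in terms of $\eta$. By Lemma 3 it is uniformly within $o_P(1)$ of $\delta_\eta=x+g'/(g+\eta)$. Since $Es(\xi)^4\le3$, the Cauchy–Schwarz inequality gives

$$
E\{\delta_\eta(\xi)-\delta(\xi)\}^2=E\frac{s^2\eta^2}{(g+\eta)^2}\le\Big\{3K\int\min(\phi,\eta)\Big\}^{1/2}=:\omega_\eta^2 .
$$

Here $\omega_\eta\to0$ as $\eta\to0$, and

$$
\|\hat\delta(B)-\delta(\xi)\|_*\le\omega_\eta+o_P(1). \tag{5.1}
$$

Let $Q$ be the rounding map of Step 3, and put $v=Q\circ\hat\delta-\hat\delta$. By (5.1) and the optimality of $Q$,

$$
\|v(B)\|_*\le\sqrt{D_M}+\omega_\eta+o_P(1),\qquad\sqrt{\mathcal L}\le\|v(B)+e\|_*+\omega_\eta+o_P(1).
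$$

Note that $D_M\le Ee^2\le1$, because $M\ge K$.

It remains to control the cross term. Let $v_H$ be $v$ clipped to $[-H,H]$. By the Hölder and Markov inequalities,

$$
|E_*\{(v-v_H)(B)e\}|\le\|v(B)\|_*\|e\|_4\,P_*(|v(B)|>H)^{1/4}=O_P(H^{-1/2}).
$$

The function $v_H$ has at most $M-1$ jumps and is Lipschitz between them. Lemma 3 therefore gives $E_*\{v_H(B)e\}=E_*\{v_H(\xi)e\}+o_P(1)=o_P(1)$. Letting $H\to\infty$, we obtain

$$
\sqrt{\mathcal L}\le\sqrt{\rho(K,M)}+2\omega_\eta+o_P(1).
$$

The parameter sequence was arbitrary, so this holds uniformly. A diagonal choice of $\eta$ finishes the proof. □

**PROOF OF THEOREM 2.** *Lower bound.* Let $G$ be uniform on $\{0,2,\dots,2K-2\}$ and put $J=[0,2K-2]$. Poisson summation gives

$$
\sum_{a\in2\mathbb Z}\phi(x-a)=\tfrac12+\sum_{k\ge1}e^{-\pi^2k^2/2}\cos(\pi kx)\ge0.4928,
$$

$$
\sum_{a\in2\mathbb Z}(x-a)^2\phi(x-a)=\tfrac12+\sum_{k\ge1}(1-\pi^2k^2)e^{-\pi^2k^2/2}\cos(\pi kx)\le0.5638.
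$$

Let $F_0=Kg$ and $F_2$ be these two sums restricted to the atoms of $G$. Let $\tau(x)$ be the omitted part of the first sum. On $J$, the omitted points are at distance at least 2, so

$$
F_0\ge0.4928-\tau>0,\qquad F_2\le0.5638-4\tau .
$$

It follows that $F_2\le1.145F_0$ and $F_0^2\ge0.43F_2$. Since $\delta'\le F_2/F_0$, on $J$ we have

$$
\delta'\le1.145,\qquad g/\delta'\ge0.43/K .
$$

Also $\delta(0)\le\sum_{k\ge1}2ke^{-2k^2}/(1+e^{-2})<0.24$. By symmetry, $\delta(J)$ has length at least $2K-2.48$. Finally, $\int_J\tau\le2\sum_{k\ge1}\bar\Phi(2k)<0.046$, where $\bar\Phi$ is the normal tail function. Therefore

$$
1-I=\int g\delta'\ge\frac{0.4928(2K-2.48)-1.145\times0.046}{K}\ge0.9856-\frac{1.28}K .
$$

The density of $\delta(\xi)$ is at least $0.43/K$ on $\delta(J)$. The integrated squared distance from an interval of length $\ell$ to any $K$ points is at least $\ell^3/(12K^2)$. Hence

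$$
D_K\ge\frac{0.43(2K-2.48)^3}{12K^3}\ge0.286-\frac{1.07}K .
$$

Adding the last two bounds gives the claim.

*Upper bound.* For any $G\in\mathcal G_K$, round $\xi$ to the nearest atom. Fix the true atom, and let $d_1<d_2<\cdots$ be the distances to the atoms on its right. Put $d_0=0$, $c_j=(d_{j-1}+d_j)/2$ and $w(x)=x\bar\Phi(x)$. Errors to the right contribute

$$
\sum_j(d_j^2-d_{j-1}^2)\bar\Phi(c_j)=2\sum_j(d_j-d_{j-1})w(c_j).
$$

We have $w''=(x^2-2)\phi$. Replacing $w$ on $[0,\sqrt2]$ by its tangent at $\sqrt2$ thus gives a convex function $\bar w\ge w$ on $[0,\infty)$. By Jensen's inequality, the last display is at most $2\int_0^\infty\bar w$. Including errors to the left, the risk is at most

$$
4\int_0^\infty\bar w=2\bar\Phi(\sqrt2)+\frac6{\mathrm e\sqrt\pi}<1.41.\qquad\square
$$

**PROOF OF THEOREM 3.** Define

$$
A=M/K,\qquad L=\pi K\sqrt{2/\log A}. \tag{5.2}
$$

(i) Here $A\le K$ eventually, and $M=o(L^2)$, so $L^{-2}=o(L^2/M^2)$. Apply Lemma 5 with $\psi$ close in $L^2$ to the indicator of $(0,1)$, and let $\epsilon\downarrow0$. This gives $\rho-1\ge(1-o(1))L^2/(12M^2)$. Lemma 7 gives the matching upper bound. Finally, $L^2/(12M^2)=\pi^2/(6A^2\log A)$.

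(ii) Since $\rho$ is nonincreasing in $M$, it suffices to take $M=\lfloor\kappa K^2/\log K\rfloor$. Then

$$
L^2\sim\frac{2\pi^2K^2}{\log K},\qquad\frac{L^4}{64\pi^2M^2}\to\Big(\frac\pi{4\kappa}\Big)^2 .
$$

Suppose $\kappa<\pi/4$. In Lemma 5, the lower bound for $D_M$ and the upper bound for $I$ are both asymptotic to positive multiples of $L^{-2}$. Their ratio is asymptotic to

$$
\frac{(\int\psi^{2/3})^3}{48\int\psi'^2}\cdot\frac{L^4}{(1+\epsilon)^4M^2}.
$$

By Lemma 4, the first factor can be made arbitrarily close to $1/(64\pi^2)$. For suitable fixed $\psi$ and $\epsilon$, the limiting ratio exceeds one. Thus $D_M-I\ge cL^{-2}$.

Suppose $\kappa>\pi/4$. For small $\epsilon$, Lemma 7 gives a constant $\gamma<1$ such that $D_M\le\gamma I$ for all $G\in\mathcal G_K$. In both cases of that lemma, $I\ge L^{-2}$ for large $K$. Hence $\rho\le1-(1-\gamma)L^{-2}$. □

**PROOF OF THEOREM 4.** (i) Let $G_\infty$ have weights proportional to $\exp(-a^2/6)$ on $\frac32\mathbb Z$, and let $\delta_\infty$ be its posterior mean. The posterior weights are proportional to $\exp\{-\frac23(a-3x/4)^2\}$. By Poisson summation,

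$$
\delta_\infty'(x)=\tfrac34+\tfrac9{16}(\log S)''(3x/4),\qquad S(y)=1+2\sum_{k\ge1}\exp(-2\pi^2k^2/3)\cos(4\pi ky/3).
$$

Since $\exp(-2\pi^2/3)<0.0014$, we have $|(\log S)''|<0.06$. Thus $2/3\le\delta_\infty'\le1$.

Let $G\in\mathcal G_K$ be $G_\infty$ conditioned on $\mathcal E=\{|\vartheta|\le\frac32\lfloor(K-1)/2\rfloor\}$. Under $G_\infty$,

$$
\delta_\infty(\xi)-\delta(\xi)=E[\{\vartheta-\delta(\xi)\}\mathbf 1_{\mathcal E^c}\mid\xi].
$$

On $\mathcal E^c$ we have $|\vartheta-\delta(\xi)|\le2|\vartheta|$ and $|\vartheta|\ge3K/4$. Hence

$$
d^2:=E_G\{\delta_\infty(\xi)-\delta(\xi)\}^2\le\frac{4E_{G_\infty}(\vartheta^2\mathbf 1_{\mathcal E^c})}{G_\infty(\mathcal E)}\le CK^2\exp(-3K^2/32).
$$

Draw the entries of $\theta$ independently from $G$. Let $\Pi$ average over the selected blocks, and put $v=b-\Pi b$. The normal equations give $\Pi W(\hat\theta-\Pi b)=\Pi(W-I)v$, so $\|\hat\theta-\Pi b\|_m=o_P(1)\|v\|_m$. Since $\langle v,b\rangle_m=\|v\|_m^2$,

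$$
\|\Pi b-\delta(b)\|_m^2=\|b-\delta(b)\|_m^2+2\langle v,\delta(b)\rangle_m-\|v\|_m^2 .
$$

On a block of size $k$,

$$
\sum_lv_l\delta_\infty(b_l)=\frac1{2k}\sum_{l,l'}(b_l-b_{l'})\{\delta_\infty(b_l)-\delta_\infty(b_{l'})\}\ge\frac23\sum_lv_l^2 .
$$

Both $\delta$ and $\delta_\infty$ are Lipschitz. Condition 3 and the law of large numbers give $\|b-\delta(b)\|_m^2\to I(G)$ and $\|\delta(b)-\delta_\infty(b)\|_m\to d$ in probability. Lemma 2 now yields

$$
\begin{aligned}
\mathcal L&\ge1+\tfrac13\|v\|_m^2-2d\|v\|_m-o_P(1+\|v\|_m^2)\\
&\ge1+\tfrac16\|v\|_m^2-6d^2-o_P(1+\|v\|_m^2).
\end{aligned}
$$

As $\|\hat\theta-b\|_m=(1+o_P(1))\|v\|_m$, the first assertion follows.

For the second, note that $g\le(2\pi)^{-1/2}$. A rounding cell of probability $w$ therefore costs at least $\pi w^3/6$, and rounding $\xi$ to $M$ points costs at least $\pi/(6M^2)$. Thus $\|\hat\theta-b\|_m^2\ge1/(2M^2)$ with probability tending to one.

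(ii) We first show that every $G\in\mathcal G_K$ has an interval $J$ of length $1/K$ on which

$$
\delta'\le1/4,\qquad g\ge\phi(5K)/K. \tag{5.3}
$$

Let $a_j$ be the atoms and $a_*(x)$ a posterior mode. Let $t_j(x)\ge0$ be the log posterior odds of $a_*(x)$ against $a_j$. The function $t_j$ is convex, and $t_j'=a_*-a_j$ almost everywhere. Bounding the variance by the second moment about $a_*$ gives $\delta'\le\sum_jt_j'^2\exp(-t_j)$. Hence

$$
\int\sqrt{\delta'}\le\sum_j\int|t_j'|\exp(-t_j/2)\le4K .
$$

So $\{\delta'\ge1/4\}$ has measure at most $8K$. Within distance $5K$ of the heaviest atom, $\delta'<1/4$ on a set of measure at least $2K$. Up to a positive factor, $\delta'-1/4$ is a nonzero sum of at most $K^2$ real exponentials, so it has fewer than $K^2$ zeros. This proves (5.3).

Choose such an interval $J$ for $\hat G$, and replace the $b_l\in J$ by their average. Let $G$ now be as in Lemma 3. With probability tending to one, $s'\le-2/3$ and $g\ge\phi(5K)/(2K)$ on $J$. Put $v(x)=\{x-E(\xi\mid\xi\in J)\}\mathbf 1_J(x)$. By Lemma 3, the loss differs by $o_P(1)$ from

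$$
E\{Z-v(\xi)\}^2=1+Ev^2+2E(vs)\le1-\tfrac13Ev^2\le1-\frac{\phi(5K)}{72K^4}.
$$

Finally, partition the remaining $b_l$ optimally into $M-1$ blocks and average. A standard normal variable can be rounded to $k$ points with mean squared error $O(k^{-2})$. Applying this to each component of $g$ shows that the last step changes $\sqrt{\mathcal L}$ by at most $C'K/M+o_P(1)$. Take $M=\lfloor\exp(CK^2)\rfloor$ with $C$ large. □

### 5.3. Technical lemmas and their proofs

**LEMMA 1.** *Under Conditions 1–2, Step 1 satisfies (2.1) if $T=o(n)$ or the factors are observed.*

PROOF. Rotate time so that one coordinate is proportional to the time average, and discard that coordinate. This removes the intercepts, keeps the rows independent, and changes $U_i^{\mathrm T}\varepsilon_i$ by $O(1)$ in $L^2$. We continue to write $T$ for $T-1$.

Now $\mathbf Y_i=FH_i^{\mathrm T}+E_i$, where $F$ is the factor matrix, $H_i$ is bounded and $E_i=(U_i\beta_i+\varepsilon_i,U_i)$. The map from a Gram matrix to $\tilde\beta_i$ is bounded and Lipschitz. Applied to $E_i^{\mathrm T}E_i/T$, it gives $\beta_i+(U_i^{\mathrm T}U_i)^{-1}U_i^{\mathrm T}\varepsilon_i$ outside an event of exponentially small probability. The result therefore satisfies (2.1) in mean, and it suffices to prove

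$$
\sum_i\|\mathbf Y_i^{\mathrm T}(I-P)\mathbf Y_i-E_i^{\mathrm T}E_i\|_F^2=o_P(nT). \tag{5.4}
$$

For observed factors, the left side is at most $\sum_i\|PE_i\|_F^4=O_P(n)$.

For latent factors, write $\mathbf Y=FH^{\mathrm T}+\mathbf E$ and $R=(I-P)FH^{\mathrm T}$, with blocks $R_i$. We use two standard Gaussian bounds, valid for $T\le n$:

$$
\|\mathbf E\mathbf E^{\mathrm T}-c_nI\|=O_P(\sqrt{nT}),\qquad\sup_{\|v\|=1}\sum_i\|E_i^{\mathrm T}v\|^4=O_P(n+T^2),
$$

where $c_nI$ is the mean of $\mathbf E\mathbf E^{\mathrm T}$. The first follows from Bernstein's inequality on a net of the sphere. The second follows from Chevet's inequality: a standard Gaussian $N\times T$ matrix has expected $\ell_2\to\ell_4$ norm at most $\sqrt T+(3N)^{1/4}$. See Vershynin (2018).

Let $P_F$ and $P_H$ project onto the column spaces of $F$ and $H$. Expanding $\|(I-P)\mathbf Y\|_F^2\le\|(I-P_F)\mathbf Y\|_F^2$ gives

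$$
\|R\|_F^2\le2\|R\|_F\|\mathbf EP_H\|_F+2q\|\mathbf E\mathbf E^{\mathrm T}-c_nI\|.
$$

Since $\|\mathbf EP_H\|_F^2=O_P(T)$, we get $\|R\|_F^2=O_P(\sqrt{nT})$. Also $\max_i\|R_i\|_F^2=O_P(T)$.

Let $P'$ project onto the column space of $R$, which has dimension at most $q$. The matrix in (5.4) equals $R_i^{\mathrm T}R_i+R_i^{\mathrm T}E_i+E_i^{\mathrm T}R_i-E_i^{\mathrm T}PE_i$. The sum is thus at most

$$
C\sum_i\big(\|R_i\|_F^4+\|P'E_i\|_F^4+\|PE_i\|_F^4\big)=O_P(T\sqrt{nT}+n+T^2)=o_P(nT).\qquad\square
$$

**LEMMA 2.** *Assume Conditions 1–2. Fix $(\alpha_i^*,\lambda_i^*,\mu_i,\Gamma_i)_{i\le n}$, and draw the entries of $\theta$ independently from a fixed $G\in\mathcal G_K$. For any estimator, with $\Delta=\|\hat\theta-\delta(\theta+\zeta)\|_m$,*

$$
\mathcal L=1-I(G)+\Delta^2+o_P(1+\Delta).
$$

PROOF. The prior is supported in $\Theta_K$ for large $T$. Given the factors, the data are equivalent to the pairs $(U_i,U_i\beta_i+\varepsilon_i)$. The $\theta_i$ are independent a posteriori. Their posterior densities with respect to $G^{\otimes p}$ are proportional to $\exp(a^{\mathrm T}z_i-a^{\mathrm T}V_ia/2)$, where

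$$
V_i=U_i^{\mathrm T}U_i/T,\qquad z_i=V_i\theta_i+T^{-1/2}U_i^{\mathrm T}\varepsilon_i .
$$

The posterior mean $\bar\theta_i$ is Lipschitz in $(z_i,V_i)$, because its derivatives are covariances of bounded variables. It equals $\delta(z_i)$ when $V_i$ is the identity. Hence $\|\bar\theta-\delta(\theta+\zeta)\|_m\to0$ and $\|\bar\theta-\theta\|_m^2\to1-I(G)$ in probability.

Given the data and factors, $\langle\hat\theta-\bar\theta,\bar\theta-\theta\rangle_m$ has mean zero and variance at most $C\|\hat\theta-\bar\theta\|_m^2/m$. Expanding $\|\hat\theta-\theta\|_m^2$ around $\bar\theta$ proves the claim. □

**LEMMA 3.** *Assume Conditions 1–3. Along any sequence in $\Theta_K$, let $G$ be the empirical law of the entries of $\theta$. Given the data, there is a triple $(\vartheta,B,\xi)$, with expectation denoted by $E_*$, such that:*

(a) *$(\vartheta,B)$ has the empirical law of the pairs $(\theta_l,b_l)$, $(\vartheta,\xi)$ follows the scalar model with prior $G$, and $E_*(B-\xi)^2=o_P(1)$;*

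(b) *$\|\hat g^{(j)}-g^{(j)}\|_\infty=o_P(1)$ for $j=0,1,2$;*

(c) *$E_*\{v(B)-v(\xi)\}^2=o_P(1)$ for any data-dependent function $v$ whose supremum norm, number of jumps and Lipschitz constant between jumps are bounded by fixed constants.*

PROOF. Within each true group, couple the empirical law of the $\zeta_l$ optimally with $N(0,1)$. For a group of size $k$, the expected squared cost $c_k$ is at most 2 and tends to zero as $k\to\infty$. There are at most $K$ groups, of sizes $m_j$, so $\sum_j(m_j/m)c_{m_j}\to0$. Together with Condition 3, this proves (a).

By (a) and the definition of $\hat G$, we have $w=W_2(\hat g,g)=o_P(1)$. Each derivative of these densities is bounded by an absolute constant. Smoothing with a Gaussian kernel of width $t$ gives $\|\hat g^{(j)}-g^{(j)}\|_\infty\le C(t+wt^{-j-2})$, which proves (b).

A jump lies between $B$ and $\xi$ only if $|B-\xi|>t$ or $\xi$ is within $t$ of a jump. This has probability at most $t^{-2}E_*(B-\xi)^2+Ct$, which proves (c). □

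The next lemma is a case of an inequality of Schmidt (1940). We include a short proof.

**LEMMA 4.** *If $u\in H^1(\mathbb R)$ is nonnegative and $\{u>0\}$ has measure at most $\ell$, then*

$$
\Big(\int u^{2/3}\Big)^3\le\frac{3\ell^4}{4\pi^2}\int u'^2 .
$$

*For $\ell=1$, the constant is approached by nonnegative functions in $C_c^\infty(0,1)$.*

PROOF. Define $u_0$ on $[0,1]$ by $x=(t-\sin t\cos t)/\pi$ and $u_0(x)=\sin^3t$, for $0\le t\le\pi$. Then

$$
u_0'=\tfrac{3\pi}2\cos t,\qquad-u_0''=\tfrac{3\pi^2}4u_0^{-1/3},\qquad\int u_0^{2/3}=\tfrac34,\qquad\int u_0'^2=\tfrac{9\pi^2}{16}.
$$

For nonnegative $u\in H_0^1(0,1)$, Hölder's inequality and integration by parts give

$$
\Big(\int u^{2/3}\Big)^3\le\frac34\Big(\int uu_0^{-1/3}\Big)^2=\frac34\Big(\frac4{3\pi^2}\int u'u_0'\Big)^2\le\frac3{4\pi^2}\int u'^2 .
$$

Equality holds at $u_0$, which can be approximated in $H_0^1$ by smooth nonnegative functions of compact support. For general $u$, rescale on each component of $\{u>0\}$ and sum using Hölder's inequality. □

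**LEMMA 5.** *Fix $\epsilon>0$ and a nonnegative $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$. In (5.2), let $A\to\infty$ with $A\le K$, and put $\ell=L/(1+\epsilon)$. There are $G\in\mathcal G_K$ with*

$$
I\le\frac{4\int\psi'^2+o(1)}{\ell^2}+o\Big(\frac{L^2}{M^2}\Big),\qquad D_M\ge(1-o(1))\frac{\ell^2(\int\psi^{2/3})^3}{12M^2}.
$$

PROOF. Put $h=\ell/K$ and $\Omega=2\pi/h=(1+\epsilon)\sqrt{2\log A}$. Both $\ell$ and $\Omega$ diverge. Let $G$ have weights proportional to $w(a)=\psi^2(a/\ell)$ on $h\mathbb Z$. By Poisson summation,

$$
S(x):=h\sum_{a\in h\mathbb Z}\phi(x-a)=\sum_{k\in\mathbb Z}\exp(-k^2\Omega^2/2)\cos(k\Omega x).
$$

The $j$th derivative of $S-1$ is uniformly $O\{\Omega^j\exp(-\Omega^2/2)\}$.

Let $E_x$ refer to a random lattice point $a$ with probabilities $h\phi(x-a)/S(x)$. The $j$th Hermite moment of $a-x$ is $S^{(j)}(x)/S(x)$. Every moment of $a-x$ therefore converges to its standard normal value, uniformly in $x$. With $F(x)=E_xw(a)$,

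$$
g=\frac{SF}{h\sum_aw(a)},\qquad h\sum_aw(a)\sim\ell,\qquad s=\frac{S'}S+\frac{F'}F,\qquad F'=\mathrm{cov}_x\{a,w(a)\}.
$$

*The bound on $I$.* We have $\sup(S'/S)^2=O\{A^{-2(1+\epsilon)^2}\log A\}=o(L^2/M^2)$. If $\tilde a$ is an independent copy of $a$, the Cauchy–Schwarz inequality gives

$$
F'^2/F\le E_x\big[(a-\tilde a)^2\{\psi(a/\ell)-\psi(\tilde a/\ell)\}^2\big]. \tag{5.5}
$$

Put $H(y)=\ell^2F'(\ell y)^2/F(\ell y)$. The integrand in (5.5) vanishes unless $a$ or $\tilde a$ lies in $[0,\ell]$. The moment bounds therefore give $H(y)\le C/(1+y^2)$.

Where $\psi(y)>0$, Taylor expansion gives $F(\ell y)\to\psi^2(y)$ and $\ell F'(\ell y)\to(\psi^2)'(y)$, so $H(y)\to4\psi'(y)^2$. Where $\psi(y)=0$, also $\psi'(y)=0$, and (5.5) gives $H(y)=O(\ell^{-2})$. By dominated convergence,

$$
\ell^2\int g\,(F'/F)^2\to4\int\psi'^2 .
$$

The triangle inequality in $L^2(g)$ gives the bound on $I$.

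*The bound on $D_M$.* Fix disjoint closed intervals $B_1,\dots,B_k$ on which $\psi>0$, and let $c_j=\min_{B_j}\psi^2$. For $x\in\ell B_j$, the posterior is obtained from $E_x$ by reweighting with $w(a)/F(x)=1+O\{(1+|a-x|)/\ell\}$. Uniformly there,

$$
\delta(x)=x+o(1),\qquad\delta'(x)=1+o(1),\qquad g(x)\ge(1-o(1))c_j/\ell .
$$

So $\delta(\xi)$ has density at least $(1-o(1))c_j/\ell$ on disjoint intervals of lengths $(1+o(1))\ell|B_j|$.

The rounding cells of $M$ points cut these intervals into at most $M+k$ pieces. A piece of length $t$ and density at least $d$ costs at least $dt^3/12$. Convexity of the cube gives

$$
D_M\ge(1-o(1))\frac{\ell^2\big(\sum_jc_j^{1/3}|B_j|\big)^3}{12(M+k)^2}.
$$

The sum can be made arbitrarily close to $\int\psi^{2/3}$. □

**LEMMA 6.** *For $r>\pi$, $\Omega\ge1$ and $G\in\mathcal G_K$, there is a set $V$ of measure at most $2rK/\Omega$ such that*

$$
\int_{V^c}g\le C_r\Omega^3\exp(\Omega^2/2)\sqrt I .
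$$

PROOF. We use an eventually negative band-limited function, a classical device [see Logan (1983)]. Hats denote Fourier transforms in this proof.

Choose a real even Schwartz function $\chi$, with $\hat\chi$ supported in $(-1/2,1/2)$, such that $\int x^2\chi^2<r^2\int\chi^2$. This is possible by Plancherel's identity, because the first Dirichlet eigenvalue of a unit interval is $\pi^2$. Let $h$ be $(r^2-x^2)\chi^2$ normalised to have integral one. Then $\hat h$ is supported in $[-1,1]$, and $h\le0$ outside $(-r,r)$.

Define $k$ by $\hat k(\omega)=\hat h(\omega/\Omega)\exp(\omega^2/2)$. Then $\int k=1$ and $k*g=\{\Omega h(\Omega\,\cdot)\}*G$. Let $V$ consist of the points within $r/\Omega$ of an atom. Outside $V$ we have $k*g\le0$, so

$$
\int_{V^c}g\le\|g-k*g\|_1\le\|g'\|_1\int|xk(x)|\,dx .
$$

By the Cauchy–Schwarz inequality and Plancherel's identity, the last integral is at most $C(\|\hat k'\|_2+\|\hat k''\|_2)\le C_r\Omega^3\exp(\Omega^2/2)$. □

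**LEMMA 7.** *Fix $0<\epsilon<1/2$. In (5.2), let $A\to\infty$ with $A\le K$. For large $A$, the following hold uniformly over $G\in\mathcal G_K$.*

(a) *If $I>A^{-2}\log^3A$, then $D_M\le I/2$.*

(b) *Otherwise $I\ge L^{-2}$ and*

$$
D_M\le(1+o(1))\min\Big\{\frac{(1+\epsilon)^2L^2}{12M^2},\ \frac{(1+\epsilon)^4L^4I}{64\pi^2M^2}\Big\}.
$$

PROOF. Let $\mathcal U$ be the union of the intervals $[j,j+1)$, $j\in\mathbb Z$, that come within $\log A$ of an atom. Their number is $N\le4K\log A$. Put $w_j=P\{\delta(\xi)\in[j,j+1)\}$, and let $\Sigma$ be the sum of $w_j^{1/3}$ over these intervals. Set $M'=M-2N-K\sim M$.

On each such interval with $w_j>0$, use a grid of spacing $1/n_j$, where $n_j=M'w_j^{1/3}/\Sigma$. At most $n_j+2$ of its points are needed. A uniformly random shift of the grid has expected cost $w_j/(12n_j^2)$, so some shift does at least as well.

Add the atoms of $G$ to these points. The event $\delta(\xi)\notin\mathcal U$ then costs at most $E(e^2;|e|>\log A)$. This is below $A^{-3}$ for large $A$, since $e$ is uniformly sub-Gaussian. Thus

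$$
D_M\le\frac{\Sigma^3}{12M'^2}+A^{-3}. \tag{5.6}
$$

Since $\Sigma^3\le N^2$, we have $D_M\le2A^{-2}\log^2A$, which proves (a).

Now let $I\le A^{-2}\log^3A$. Apply Lemma 6 with $r=\pi\sqrt{1+\epsilon}$ and $\Omega^2=2(\log A)/(1+\epsilon)$. It gives $|V|\le(1+\epsilon)L$ and $\int_{V^c}g\le A^{-2c}$, for some $c=c(\epsilon)>0$. As $\sup g\le\|g'\|_1/2\le\sqrt I/2$, this forces $I\ge L^{-2}$.

Put $\sigma^2=A^{-c}/L$ and $u=(\sqrt g-\sigma)_+$. The set $\{u>0\}$ has measure at most

$$
|V|+A^{-2c}/\sigma^2\le\ell:=(1+\epsilon+A^{-c})L .
$$

Also $\int u^2\le1$ and $\int u'^2\le I/4$. Hölder's inequality and Lemma 4 give

$$
\Big(\int u^{2/3}\Big)^3\le\min\Big\{\ell^2,\ \frac{3\ell^4I}{16\pi^2}\Big\}. \tag{5.7}
$$

It remains to compare $\Sigma$ with $\int u^{2/3}$. The fractional part of $\xi$ has density at most 2. Hence, for $t>0$,

$$
P\{\lfloor\delta(\xi)\rfloor\ne\lfloor\xi\rfloor\}\le P\{|s(\xi)|>t\}+4t\le I/t^2+4t .
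$$

Let $\bar w$ equal $w_j$ on $[j,j+1)$. Averaging $g$ over unit intervals changes it by at most $\|g'\|_1$ in $L^1$. Taking $t=I^{1/3}$ therefore gives $\|\bar w-g\|_1\le CI^{1/3}$. By subadditivity of fractional powers and Hölder's inequality,

$$
\Sigma=\int_{\mathcal U}\bar w^{1/3}\le\int u^{2/3}+N\sigma^{2/3}+N^{2/3}\|\bar w-g\|_1^{1/3}=\int u^{2/3}+o(L^{2/3}).
$$

The last step uses $N/L=O(\log^{3/2}A)$.

Because $I\ge L^{-2}$, the minimum in (5.7) is at least a constant multiple of $L^2$. The error in $\Sigma$ is thus negligible, as is the term $A^{-3}=o(L^2/M^2)$. Substitution in (5.6) proves (b). □
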